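# Every Graph Laplacian Suffers from the Curse of Dimensionality: Order Two for Undirected Graphs, Order Three for Directed Ones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cabannes and Bach argued that the Galerkin method outperforms graph Laplacians, and left the required lower bound open. We prove it for every graph and every smooth positive density on a closed manifold of dimension $d$. No undirected graph with $n$ vertices recovers the first eigenvalues and eigenvectors with a joint error below $cn^{-2/d}$, even when its vertices and weights are chosen with full knowledge of the answer. For directed graphs the barrier is $cn^{-3/d}$. Both exponents are attained, so that nonnegative weights allow convergence of order three, and no more. The regularized Galerkin method has error $n^{-1/2+\eta}$ on all these instances, with $\eta>0$ arbitrarily small. It therefore beats every undirected graph Laplacian when $d\ge5$, and every graph Laplacian when $d\ge7$.

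## 1 INTRODUCTION

Spectral embeddings describe data through the first eigenfunctions of a Laplace operator. The usual estimator connects the samples by weighted edges and diagonalizes the resulting matrix (Belkin and Niyogi, 2003; Coifman and Lafon, 2006). Its known guarantees deteriorate with the dimension. Cabannes and Bach (2024) proposed to restrict the Dirichlet energy to a few test functions instead, so as to benefit from smoothness.

They note that their comparison is incomplete in three ways. No lower bound is known for graph Laplacians when the eigenfunctions are smooth. A minimax bound would still allow graphs to win on all instances but one. Finally, well-tuned graphs might escape the curse of dimensionality on some special class of operators. Information-theoretic arguments cannot settle these questions, because smooth instances are statistically easy.

This paper answers all three on closed manifolds, for the joint estimation of eigenvalues and eigenvectors. Our contributions are as follows.

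1. We prove a lower bound that holds *for each instance and all graphs at once*: $n^{-2/d}$ for undirected graphs and $n^{-3/d}$ for directed ones (Theorem 1). It involves a fixed finite number of eigenpairs, and assumes no kernel, locality, sampling model or pointwise consistency.
2. We show that both exponents are exact. Every point cloud with small fill distance $h$ carries an undirected graph with error $O(h^2)$ and a directed graph with error $O(h^3)$ (Theorem 2). The latter exceeds the order two that limits the truncation error of schemes with nonnegative weights.
3. We deduce that the Galerkin method wins by a power of $n$ on every smooth instance of dimension at least five, or seven against directed graphs. In these dimensions we also find the best rate of data-driven graphs, up to a logarithmic factor (Corollary 4).
4. On the sphere, we show that graphs on random samples need exponentially many points in $d$ to reach a fixed accuracy (Proposition 5).

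## 2 SETUP

This section defines the operator, the class of graphs and the error, and then gives an example.

**Data.** Let $M\subset\mathbb R^D$ be a smooth compact connected submanifold of dimension $d\ge1$, without boundary, with geodesic distance $\operatorname{dist}$. Let $\rho=e^{-V}\mathrm{vol}$ be a probability measure with $V$ smooth. The points $x_1,\dots,x_n\in M$ are arbitrary unless we call them a *sample*, in which case they are independent with law $\rho$. A function on $M$ is identified with its vector of values at these points when needed.

**Goal.** We want the bottom of the spectrum of
$$\mathcal L=-\Delta+\langle\nabla V,\nabla\,\cdot\,\rangle,\qquad \langle f,\mathcal Lg\rangle_{L^2(\rho)}=\int\langle\nabla f,\nabla g\rangle\,d\rho .$$
Its eigenvalues are $0=\lambda_0<\lambda_1\le\lambda_2\le\cdots$, with real orthonormal eigenfunctions $f_0=1,f_1,f_2,\dots$. We call $K\ge1$ *admissible* if $\lambda_K<\lambda_{K+1}$.

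**Graphs.** A graph $G$ consists of vertices $x_1,\dots,x_n$, weights $q_{ij}\ge0$ for $i\ne j$, and a probability vector $m$ that is stationary for the Laplacian
$$(Lu)_i=\sum_{j\neq i}q_{ij}(u_i-u_j),$$
meaning that $m^\top L=0$. Such a vector always exists. The graph is *undirected* if $m_iq_{ij}=m_jq_{ji}$. This covers unnormalized, random-walk, density-corrected and Sinkhorn Laplacians, as well as the symmetric normalization after the usual conjugation. We write $\mathcal G_2$ for the class of undirected graphs and $\mathcal G_3$ for the class of all graphs.

**Error.** With $\|u\|_m^2=\sum_im_i|u_i|^2$, let
$$\operatorname{err}_K(G)=\inf\ \max_{1\le k\le K}\big(|\hat\lambda_k-\lambda_k|+\|u_k-f_k\|_m\big).\tag{1}$$
The infimum runs over all eigenpairs $Lu_k=\hat\lambda_ku_k$, possibly complex, and all orthonormal choices of the $f_k$. The graph may thus order and normalize its eigenvectors as it likes. A lower bound on (1) also holds in the sup norm, and in the empirical $L^2$ norm whenever $m_i\le C/n$.

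**Running example.** Place an even number of equally spaced points on a circle, with spacing $h$, and let $\mathcal Lf=-f''$. The cycle graph has error of order $h^2$. No nonnegative stencil has a truncation error of smaller order, because its fourth moment is at least $h^2$ times its second moment.

This does not bound the order of convergence. Put $\sigma_i=(-1)^i$ and consider the directed graph
$$(Lu)_i=\frac{230\,u_i-123\,u_{i-2\sigma_i}-75\,u_{i+2\sigma_i}-32\,u_{i+3\sigma_i}}{540\,h^2}.\tag{2}$$
For smooth $f$ and $g$, Taylor's formula gives
$$Lf=-f''-\tfrac4{27}\sigma hf'''-\tfrac49h^2f''''+O(h^3),\qquad L(\sigma g)=\tfrac{16}{135h^2}(\sigma g+3hg')+O(1).$$
Hence
$$L\big(f+\tfrac54h^3\sigma f'''\big)=-f''+O(h^3).$$
The stencil is only consistent to first order, yet an oscillation of size $h^3$ absorbs both error terms. A valid lower bound must allow for all cancellations of this kind.

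## 3 THE TWO BARRIERS

This section determines the best accuracy of a graph with $n$ vertices.

### 3.1 Lower Bound

Our main result is proven in Appendix A.1.

**Theorem 1.** *For every $(M,\rho)$ there are an admissible $K_0$ and a constant $c>0$ such that, for $r\in\{2,3\}$, every $K\ge K_0$, every $n\ge1$ and every $G\in\mathcal G_r$ with $n$ vertices,*
$$\operatorname{err}_K(G)\ge c\,n^{-r/d}.$$

The statement is deterministic. It applies to learned weights and to vertices drawn from any law. In particular, it applies to graphs that target the Laplace–Beltrami operator from nonuniform data.

The proof shows that a graph cannot get its first eigenpairs right without resolving very small scales. Suppose that the error is $\varepsilon$, and run the stationary random walk of the graph for a time $t\ge\varepsilon$. Finitely many eigenfunctions control the fourth moment of its displacement. This moment is $O(t^2+\varepsilon t)$ for an undirected graph and $O(t^2+\varepsilon\sqrt t)$ in general. The walk therefore behaves like a diffusion down to the time $t=\varepsilon^{2/r}$. This forces $m$ to approximate $\rho$ at the length scale $\varepsilon^{1/r}$, which takes order $\varepsilon^{-d/r}$ points.

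### 3.2 Matching Constructions

The fill distance of the vertices is $h=\sup_{x\in M}\min_i\operatorname{dist}(x,x_i)$. The next theorem is proven in Appendix A.2.

**Theorem 2.** *For every $(M,\rho)$ and admissible $K$ there are $C,h_0>0$ with the following property. Let $r\in\{2,3\}$, and let $x_1,\dots,x_n$ be distinct points with fill distance $h\le h_0$. Then some $G\in\mathcal G_r$ on these points, with all $m_i>0$, has*
$$0,\ \lambda_1+\theta,\ \dots,\ \lambda_K+\theta,\qquad 0\le\theta\le Ch^r,$$
*as its $K+1$ eigenvalues of smallest real part, with corresponding eigenvectors that satisfy $\|u_k-f_k\|_\infty\le Ch^r$.*

Well-spread points have $h\le Cn^{-1/d}$. For admissible $K\ge K_0$, we conclude that
$$\inf_{G\in\mathcal G_2}\operatorname{err}_K(G)\asymp n^{-2/d},\qquad \inf_{G\in\mathcal G_3}\operatorname{err}_K(G)\asymp n^{-3/d},$$
where the infima run over graphs with $n$ vertices.

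**Monotone schemes.** The proofs also cover the scheme $(I+L)u=g$ for the equation $(I+\mathcal L)f=g$, with $g$ evaluated at the vertices. Lemma 11 and the maximum principle give a scheme with boundedly many edges out of each vertex, all of length $O(h)$, such that $\|u-f\|_\infty\le Ch^3\|f\|_{C^5}$. Lemma 7 shows that no scheme of this form has a higher order.

## 4 GALERKIN METHOD

This section completes the comparison. The explicit rate of Cabannes and Bach assumes polynomial eigenfunctions, and we need a guarantee for every instance.

**Algorithm.** We use their estimator with a ridge term. Suppose that $M$ lies in the interior of a known cube, viewed as a torus, and fix $\eta\in(0,1/2)$. Let $\mathcal F$ be the space of real trigonometric polynomials of degree at most $\lceil n^{\eta/D}\rceil$ in each variable. Its dimension is $p\asymp n^\eta$. With $\gamma=p/n$, $s=\lceil D/\eta\rceil+D$, and gradients taken in $\mathbb R^D$, set
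$$\hat\Phi(f,g)=\frac1n\sum_if(x_i)g(x_i),\qquad \hat{\mathcal E}(f,g)=\frac1n\sum_i\langle\nabla f(x_i),\nabla g(x_i)\rangle+\gamma\langle f,g\rangle_{H^s}.$$
Let $(\hat\lambda_k,\hat f_k)_{k\ge0}$ be the generalized eigenpairs of $(\hat{\mathcal E},\hat\Phi)$ on $\mathcal F$, in increasing order and $\hat\Phi$-orthonormal. They cost $O(n^{1+2\eta})$ operations and require no knowledge of $M$ or $\rho$.

**Statistical efficiency.** The following guarantee rests on standard arguments, given in Appendix A.3.

**Theorem 3.** *For every $(M,\rho)$ and admissible $K$, given a sample of size $n$, there is an orthonormal choice of the $f_k$ such that*
$$\max_{1\le k\le K}\big(|\hat\lambda_k-\lambda_k|+\|\hat f_k-f_k\|_{L^\infty(M)}\big)=O_{\mathbb P}(n^{-1/2+\eta}).$$

**Corollary 4.** *Let $r\in\{2,3\}$, $d>2r$ and $0<2\eta<1/2-r/d$. Fix any $(M,\rho)$ and any admissible $K\ge K_0$.*

1. *With probability tending to one, every graph in $\mathcal G_r$ with $n$ vertices has an error at least $n^{1/2-r/d-2\eta}$ times that of the Galerkin method.*
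2. *Some graph in $\mathcal G_r$, computed from the sample alone, has error $O_{\mathbb P}((\log n/n)^{r/d})$.*

*Proof.* The first claim combines Theorems 1 and 3. For the second, select a graph on the sample whose lowest eigenpairs minimize, up to $1/n$, their sup-norm distance at the vertices to the Galerkin estimates. Searching a countable dense set of graphs with eigenpairs makes this selection measurable. A union bound over a net of $M$ gives $h=O_{\mathbb P}((\log n/n)^{1/d})$. Theorems 2 and 3 and the triangle inequality conclude. ∎

Some restriction on $d$ is needed when the weights may depend on $\rho$: for $d<2r$, the graphs of Theorem 2 have error $o(n^{-1/2})$.

## 5 THE SPHERE EXAMPLE

This section gives constants that do not depend on the dimension, in the experimental setting of Cabannes and Bach. Let $\rho$ be uniform on $S^d\subset\mathbb R^{d+1}$. The spherical harmonics of degrees one and two have eigenvalues $d$ and $2(d+1)$. Fix an orthonormal basis for each degree $j\in\{1,2\}$. Given weights $w_{ij}\ge0$, let $e_1$ and $e_2$ be the averages of the graph energy $\frac12\sum_{i,i'}w_{ii'}(Y(x_i)-Y(x_{i'}))^2$ over the elements $Y$ of these two bases.

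**Proposition 5.** *With probability at least $1-2^{-d}$ over the sample, the following hold.*

1. *All nonnegative weights satisfy $e_2\le\frac{2(d+1)}d\big(1-\frac1{16}n^{-4/d}\big)e_1$.*
2. *Suppose that a graph on the sample has, for each $Y$ in the two bases with eigenvalue $\lambda$, an eigenpair with $\|u-Y\|_m\le\varepsilon$ and $|\hat\lambda-\lambda|\le\varepsilon\lambda$. Then $n\ge(7680\,\varepsilon)^{-d/8}$.*

The proof is in Appendix A.4. The first claim bears on the baseline of Cabannes and Bach, which evaluates a graph energy on smooth test functions. No choice of weights or rescaling makes that energy accurate on both eigenspaces without exponentially many samples.

## 6 RELATED APPROACHES

### 6.1 Spectral Convergence

Most analyses treat a given weighting scheme (Burago et al., 2014; Calder and García Trillos, 2022; Cheng and Wu, 2022; Bae and Polonik, 2026). García Trillos et al. (2025) obtain the rate $n^{-2/(d+4)}$ up to logarithms, with a matching minimax bound in $H^1$ over $C^2$ densities. Their lower bound applies to all estimators, so it cannot separate graphs from other methods. Dimension-free exponents for kernel estimators go back to Pillaud-Vivien and Bach (2023).

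Chaubet and Divol (2025) show that, on a known manifold with $d\ge3$ and a density of smoothness $s$, eigenfunctions have minimax rate $n^{-(s+1)/(2s+d)}$, and eigenvalues can be estimated at least as fast. They ask whether graph Laplacians attain their rates. For the joint loss (1) with $K\geq K_0$, Theorem 1 gives a negative answer over $\mathcal G_r$ whenever $s(d-2r)>(r-1)d$. For undirected graphs, this includes all $s\ge2$ once $d\ge9$.

Wormell and Reich (2021) reach essentially $n^{-4/(d+12)}$ on the torus by taking logarithms of the eigenvalues of a Sinkhorn-normalized kernel matrix. The logarithm of a Markov matrix need not have nonnegative off-diagonal entries. Theorem 1 shows that some such departure from graph Laplacians is necessary for their rate when $d>12$.

### 6.2 Positivity and Order of Accuracy

The cost of positivity is a classical theme, both for approximation operators (Korovkin, 1960) and for the truncation error of difference schemes (Godunov, 1959; Oberman, 2006). Convergence can be faster than the truncation error suggests (Kreiss et al., 1986), and example (2) shows that this happens even beyond order two.

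Our proofs borrow several ideas. Testing against nonnegative functions that vanish at one point is Korovkin's. Comparing stationary laws through a Poisson equation is Stein's method (Stein, 1986; Barbour, 1990), which Röllin (2008) showed to need only equal marginals, and which Bonis (2015) applied to random walks on neighborhood graphs. Positive stencils have been obtained by convex duality (Seibold, 2008), and positive quadratures on scattered points by Mhaskar et al. (2001). Oscillating correctors come from homogenization (Bensoussan et al., 1978).

## 7 CONCLUSION

The best accuracy of a graph Laplacian with $n$ vertices is $n^{-2/d}$ if the graph is undirected and $n^{-3/d}$ otherwise. These exponents are the same for all smooth distributions on closed manifolds. Once the dimension is large enough, the advantage of the Galerkin method therefore holds instance by instance, and no design of nonnegative weights can remove it.

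## References

- Bae, E. and Polonik, W. (2026). First-order asymptotic expansions for spectral convergence of normalized graph Laplacians constructed from samples on manifolds. arXiv:2611.13623.
- Barbour, A. D. (1990). Stein's method for diffusion approximations. *Probab. Theory Related Fields*.
- Belkin, M. and Niyogi, P. (2003). Laplacian eigenmaps for dimensionality reduction and data representation. *Neural Comput.*
- Bensoussan, A., Lions, J.-L. and Papanicolaou, G. (1978). *Asymptotic Analysis for Periodic Structures*.
- Bonis, T. (2015). Rates in the central limit theorem and diffusion approximation via Stein's method. Preprint.
- Burago, D., Ivanov, S. and Kurylev, Y. (2014). A graph discretization of the Laplace–Beltrami operator. *J. Spectr. Theory*.
- Cabannes, V. and Bach, F. (2024). The Galerkin method beats graph-based approaches for spectral algorithms. *AISTATS*. arXiv:2306.00742.
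- Calder, J. and García Trillos, N. (2022). Improved spectral convergence rates for graph Laplacians on ε-graphs and k-NN graphs. *Appl. Comput. Harmon. Anal.*
- Chaubet, Y. and Divol, V. (2025). Minimax spectral estimation of weighted Laplace operators. arXiv:2511.22694.
- Cheng, X. and Wu, N. (2022). Eigen-convergence of Gaussian kernelized graph Laplacian by manifold heat interpolation. *Appl. Comput. Harmon. Anal.*
- Coifman, R. and Lafon, S. (2006). Diffusion maps. *Appl. Comput. Harmon. Anal.*
- García Trillos, N., Li, C. and Venkatraman, R. (2025). Minimax rates for the estimation of eigenpairs of weighted Laplace–Beltrami operators on manifolds. arXiv:2506.00171.
- Godunov, S. K. (1959). A difference method for numerical calculation of discontinuous solutions of the equations of hydrodynamics. *Mat. Sb.*
- Korovkin, P. P. (1960). *Linear Operators and Approximation Theory*.
- Kreiss, H.-O., Manteuffel, T., Swartz, B., Wendroff, B. and White, A. (1986). Supra-convergent schemes on irregular grids. *Math. Comp.*
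- Li, P. and Yau, S.-T. (1986). On the parabolic kernel of the Schrödinger operator. *Acta Math.*
- Mhaskar, H., Narcowich, F. and Ward, J. (2001). Spherical Marcinkiewicz–Zygmund inequalities and positive quadrature. *Math. Comp.*
- Oberman, A. (2006). Convergent difference schemes for degenerate elliptic and parabolic equations. *SIAM J. Numer. Anal.*
- Pillaud-Vivien, L. and Bach, F. (2023). Kernelized diffusion maps. *COLT*.
- Röllin, A. (2008). A note on the exchangeability condition in Stein's method. *Statist. Probab. Lett.*
- Seibold, B. (2008). Minimal positive stencils in meshfree finite difference methods for the Poisson equation. *Comput. Methods Appl. Mech. Engrg.*
- Stein, C. (1986). *Approximate Computation of Expectations*.
- Tropp, J. (2015). An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*
- Wormell, C. and Reich, S. (2021). Spectral convergence of diffusion maps: improved error bounds and an alternative normalization. *SIAM J. Numer. Anal.*

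---

**Limitations.** Theorem 1 tests eigenvalues and eigenvectors together, and neither can be dropped. Any finite list of positive eigenvalues is realized by disjoint edges. On a positive cubature rule $m$ that is exact for products of $f_0,\dots,f_K$, the weights $q_{ij}=m_j(1+\sum_{k=1}^K\mu_kf_k(x_i)f_k(x_j))$, with small $\mu_k$, give exact eigenvectors. The theorem does not cover nonlinear transformations of eigenvalues, signed combinations of graphs, nondiagonal mass matrices, or errors measured on only part of the vertex set. We do not treat boundaries or noncompact spaces, and $K_0$ and $c$ are not explicit. On random samples, our upper and lower bounds differ by $(\log n)^{r/d}$.

## A Proofs

Constants $c,C$ depend only on $(M,\rho)$ and $K$, and also on the parameters of the estimator in A.3. We write $[\phi]$ for the Hölder seminorm of exponent $1/2$, and $H_t=e^{-t\mathcal L}$. We use four standard facts.

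- **(F1)** Eigenfunction expansions converge in every $C^j$, uniformly on bounded subsets of $C^\infty(M)$.
- **(F2)** The centered solution of $\mathcal L\phi=\psi-\int\psi\,d\rho$ satisfies the Schauder estimate $\|\phi\|_{C^{2,1/2}}\le C[\psi]$.
- **(F3)** For $t>0$, $H_t$ maps $L^2(\rho)$ boundedly into every $C^j$. Moreover, $\|H_t\phi-\phi\|_\infty\le Ct^{1/4}[\phi]$ and $\|H_t\phi-\int\phi\,d\rho\|_{C^3}\le Ct^{-5/4}[\phi]$.
- **(F4)** Positive solutions of $\partial_tu=-\mathcal Lu$ satisfy, for $0<t<t'$,
$$u(t,x)\le u(t',x')\,(t'/t)^C\exp\Big(C\frac{\operatorname{dist}(x,x')^2}{t'-t}+C(t'-t)\Big).$$

The last is the Harnack inequality of Li and Yau (1986) on the closed manifold $M\times S^1$ with metric $g_M+e^{-2V}d\vartheta^2$, applied to functions independent of $\vartheta$.

### A.1 Proof of Theorem 1

Write $F=(f_1,\dots,f_K):M\to\mathbb R^K$ and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_K)$. We first build test functions from finitely many eigenfunctions.

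**Lemma 6 (Test functions).** *For some admissible $K=K_0$, the following hold.*

*(i) There are smooth maps $b_2,b_4:M\to\mathbb R^K$ such that, for all $x,y\in M$,*
$$b_j(x)\cdot(F(y)-F(x))\ge\operatorname{dist}(x,y)^j\quad(j=2,4),\qquad b_4(x)\cdot\Lambda F(x)=0 .$$

*(ii) If $\|\phi\|_{C^{2,1/2}}\le1$, there is $a:M\to\mathbb R^K$ with $\|a\|_\infty+[a]\le C$ such that*
$$|\phi(y)-\phi(x)-a(x)\cdot(F(y)-F(x))|\le C\operatorname{dist}(x,y)^{5/2},\qquad a(x)\cdot\Lambda F(x)=\mathcal L\phi(x).$$

*Proof.* Let $\mathcal V_K=\operatorname{span}(f_0,\dots,f_K)$. By (F1), for each $x$ the map sending $f\in\mathcal V_K$ to its 3-jet at $x$ is onto when $K$ is large. Surjectivity is an open condition in $x$, so by compactness a single $K_1$ works for all $x$. A surjective bundle map has a smooth right inverse. For $j\le3$, we can thus choose $I^j_x\phi\in\mathcal V_{K_1}$ with the same $j$-jet as $\phi$ at $x$, depending linearly on that jet and smoothly on $x$.

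For (ii), let $a(x)$ be the coefficients of $I_x^2\phi$ on $f_1,\dots,f_K$, for any $K\ge K_1$. The bound is Taylor's formula. The identity holds because $\mathcal L\phi(x)$ only depends on the 2-jet.

For (i), let $g_x(y)=|x-y|^j$ with the Euclidean norm. This is smooth, and at least $c\operatorname{dist}(x,y)^j$. Let $\tau_x$ be the tail of its eigenfunction expansion beyond the index $K\ge K_1$, and put
$$\tilde g_x=g_x-\tau_x+I_x^{j-1}\tau_x\in\mathcal V_K .$$
The difference $\tilde g_x-g_x$ has zero $(j-1)$-jet at $x$. By (F1), its $C^j$ norm tends to zero as $K\to\infty$, uniformly in $x$. For $K$ large, therefore, $\tilde g_x(y)\ge\frac c2\operatorname{dist}(x,y)^j$ and $\tilde g_x(x)=0$. When $j=4$ we also have $\mathcal L\tilde g_x(x)=0$. Take for $b_j(x)$ the coefficients of $2\tilde g_x/c$ on $f_1,\dots,f_K$. ∎

**Lemma 7 (Low modes control small scales).** *Let $K=K_0$ and $G\in\mathcal G_r$. Suppose that some $\mathbb R^K$-valued function $U$ on the vertices satisfies*
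$$\|U-F\|_m+\|LU-\Lambda F\|_m\le\varepsilon,\qquad 0<\varepsilon\le1 .$$
*Then, for every $\psi\in C^{1/2}(M)$,*
$$\Big|\sum_im_i\psi(x_i)-\int\psi\,d\rho\Big|\le C[\psi]\,\varepsilon^{1/(2r)}.\tag{3}$$
*Consequently $\varepsilon\ge cn^{-r/d}$.*

*Proof.* Put $t=\varepsilon^{2/r}$, so that $\varepsilon\le t\le1$, and $e=F-U$. The matrices $P_s=e^{-sL}$ are stochastic and preserve $m$. By Jensen's inequality they are contractions for $\|\cdot\|_m$. Let $(X,Y)$ be a random pair of vertices with law $m_i(P_t)_{ij}$. Both have law $m$. Let $R$ be the distance between them.

*Step 1: second moment.* We have
$$(P_t-I)U+t\Lambda F=-\int_0^t\big[P_s(LU-\Lambda U)+\Lambda(P_sU-U)+\Lambda(U-F)\big]\,ds .$$
Since $\|LU-\Lambda U\|_m\le C\varepsilon$ and $\|P_sU-U\|_m\le s\|LU\|_m\le Cs$, the integrand has norm at most $Ct$. Hence
$$\big\|(P_t-I)F+t\Lambda F-(P_t-I)e\big\|_m\le Ct^2,\tag{4}$$
and in particular $\|(P_t-I)F\|_m\le Ct$. Let $v_i=\mathbb E[R^2\mid X=i]$. Lemma 6(i) gives $0\le v\le b_2\cdot(P_t-I)F$ at each vertex. Thus
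$$\mathbb ER^2\le\|v\|_m\le Ct.\tag{5}$$

For any $a:M\to\mathbb R^K$, pairing (4) with $a$ gives
$$\mathbb E\big[a(X)\cdot(F(Y)-F(X))\big]=-t\langle a,\Lambda F\rangle_m+\langle a,(P_t-I)e\rangle_m+O(t^2\|a\|_\infty).\tag{6}$$
Because $X$ and $Y$ have the same law,
$$\langle a,(P_t-I)e\rangle_m=\mathbb E\big[(a(X)-a(Y))\cdot e(Y)\big].\tag{7}$$

*Step 2: fourth moment.* Take $a=b_4$ in (6). The first term on the right vanishes, so
$$\mathbb ER^4\le\langle b_4,(P_t-I)e\rangle_m+Ct^2 .$$

If $r=3$, then (7), (5) and the Cauchy–Schwarz inequality bound the scalar product by $C\varepsilon\sqrt t=Ct^2$.

If $r=2$, then $P_t$ is self-adjoint, and the scalar product is at most $\varepsilon\|(P_t-I)b_4\|_m$. Lemma 6(ii), applied to each coordinate of $b_4$, gives the pointwise bound
$$|(P_t-I)b_4|\le C|(P_t-I)F|+Cv .$$
The scalar product is therefore at most $C\varepsilon t=Ct^2$.

In both cases $\mathbb ER^4\le Ct^2$, and so $\mathbb ER^{5/2}\le Ct^{5/4}$.

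*Step 3: the stationary law.* Let $[\psi]\le1$, let $\phi$ be given by (F2), and let $a$ be given by Lemma 6(ii). Since $\mathbb E[\phi(Y)-\phi(X)]=0$, the left side of (6) is $O(\mathbb ER^{5/2})=O(t^{5/4})$. By (7) and (5),
$$|\langle a,(P_t-I)e\rangle_m|\le C\varepsilon(\mathbb ER)^{1/2}\le Ct^{5/4}.$$
Finally, $\langle a,\Lambda F\rangle_m=\sum_im_i\psi(x_i)-\int\psi\,d\rho$. Dividing (6) by $t$ proves (3).

*Step 4: counting.* Take $\psi(x)=\min_i\operatorname{dist}(x,x_i)^{1/2}$. It vanishes at the vertices, and $[\psi]\le1$. A ball of radius $\delta$ has measure at most $C\delta^d$, so half of the mass of $\rho$ lies at distance at least $cn^{-1/d}$ from all vertices. Then (3) gives $cn^{-1/(2d)}\le C\varepsilon^{1/(2r)}$. ∎

*Proof of Theorem 1.* The error is nondecreasing in $K$, so let $K=K_0$. Suppose that some eigenpairs make the maximum in (1) at most $\varepsilon\in(0,1]$. Then
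$$\|Lu_k-\lambda_kf_k\|_m\le|\hat\lambda_k|\varepsilon+\varepsilon\|f_k\|_\infty\le C\varepsilon .$$
Taking real parts preserves these bounds. Two orthonormal choices of $F$ differ by an orthogonal matrix commuting with $\Lambda$, so we can rotate $(u_1,\dots,u_K)$ to match the choice made in Lemma 6. Either $C\varepsilon>1$, or Lemma 7 applies with $C\varepsilon$ in place of $\varepsilon$. Both cases give $\varepsilon\ge cn^{-r/d}$. ∎

### A.2 Proof of Theorem 2

Put $\ell=Ah$. The constant $A$ is fixed large enough first, and $h_0$ is then taken small enough. Constants that multiply $1/A$ below do not depend on $A$. Bounds $O(\cdot)$ on vectors and matrices are entrywise.

**Lemma 8 (Quadrature).** *There are weights $\nu_i>0$ and a partition of $M$ into cells $Q$, each with a center $z$ such that $B(z,\ell/4)\subset Q\subset B(z,2\ell)$, for which*
$$\sum_{x_i\in Q}\nu_iw(x_i)=\int_Qw\,d\rho$$
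*whenever $w$ is a polynomial of degree at most six in normal coordinates at $z$. In particular, $\nu$ is a probability vector, and it integrates $\phi$ with error $O(\ell^4\|\phi\|_{C^4})$.*

*Proof.* Let $(W_i)$ be the Voronoi partition of the vertices. Take a maximal $\ell$-separated set of centers, assign each vertex to a nearest center, and let $Q$ be the union of the $W_i$ assigned to $z$. The inclusions hold for $A\ge4$.

Let $\|w\|_Q^2=\rho(Q)^{-1}\int_Qw^2d\rho$. After rescaling by $\ell$, the equivalence of norms on polynomials of degree at most six gives
$$\sup_{B(z,2\ell)}\big(|w|+\ell|\nabla w|\big)\le C\|w\|_Q.\tag{8}$$
Hence the discrete scalar product $\rho(Q)^{-1}\sum_{x_i\in Q}\rho(W_i)w(x_i)w'(x_i)$ differs from that of $\|\cdot\|_Q$ by at most $(C/A)\|w\|_Q\|w'\|_Q$. Let $g$ be the polynomial that represents the mean over $Q$ for the discrete product. The constant $1$ represents it for the continuous product, so $\sup_Q|g-1|\le C/A\le1/2$. Set $\nu_i=\rho(W_i)g(x_i)$. The last claim follows from Taylor's formula. ∎

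**Lemma 9 (Undirected scheme).** *There is a graph Laplacian $L^0$, self-adjoint in $L^2(\nu)$, such that $L^0f_k=\lambda_kf_k+O(\ell^2)$ for $k\le K$. Its $(K+2)$-th smallest eigenvalue is at least $\lambda_{K+1}-C\ell^2$.*

*Proof.* Let $\mathcal W$ be the space of functions that are polynomials of degree at most three on each cell, and $\Pi$ the orthogonal projection onto $\mathcal W$ in $L^2(\rho)$. By (8), $\Pi$ is uniformly bounded for the sup norm on each cell. Hence $\|\phi-\Pi\phi\|_\infty\le C\ell^4\|\phi\|_{C^4}$.

For a small constant $\delta$, let $t=(4\ell/\delta)^2$, which is at most one for small $h_0$, and let
$$T=\int_0^\infty e^{-s}H_{t(1+s)}\,ds .$$
This Markov operator has a positive symmetric kernel $\kappa$ with respect to $\rho$. Its eigenvalues are $\tau_k=e^{-t\lambda_k}/(1+t\lambda_k)=1-2t\lambda_k+O(t^2\lambda_k^2)$.

Two points $x,x'$ of the same cell are within distance $\delta\sqrt t$. Apply (F4) to the heat kernel between the times $t(1+s)$ and $t(1+s+\delta)$, and integrate in $s$. This gives $\kappa(x,y)\le e^{C\delta}\kappa(x',y)$, with $C$ independent of $\delta$. On each product of two cells, $\kappa$ is thus a positive constant times $1+O(\delta)$. So is $\tilde\kappa=(\Pi\otimes\Pi)\kappa$. Fix $\delta$ so that $\tilde\kappa>0$.

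The matrix $\hat T_{ij}=\tilde\kappa(x_i,x_j)\nu_j$ has positive entries and is self-adjoint in $L^2(\nu)$. By Lemma 8, evaluation at the vertices embeds $\mathcal W$ isometrically in $L^2(\nu)$. Moreover, $\hat T$ acts as $\Pi T$ on $\mathcal W$ and as zero on its orthogonal complement. In particular $\hat T\mathbf 1=\mathbf 1$, so $L^0=(I-\hat T)/(2t)$ is a graph Laplacian. We have
$$\hat Tf_k=\Pi T\Pi f_k+O(\ell^4)=\tau_kf_k+O(\ell^4),$$
which gives the first claim. By the min-max principle, the $(K+2)$-th largest eigenvalue of $\hat T$ is at most $\tau_{K+1}$, which gives the second. ∎

The directed scheme replaces the parity in (2) by $D+1$ colors. The next inequality is what makes its weights nonnegative. Let $\mathcal P$ be the space of polynomials on $\mathbb R^d$ of degree at most four that vanish at zero, with any fixed norm.

**Lemma 10.** *There are $\Gamma,c_0>0$ with the following property. Let $z_0=0$, let $z_1,\dots,z_D\in\mathbb R^d$ satisfy $\sum_\alpha z_\alpha z_\alpha^\top=I$, and let $\alpha_0\in\{0,\dots,D\}$. For $w\in\mathcal P$, put*
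$$w_\alpha=w+z_\alpha\cdot\nabla\Delta w,\qquad \mu(w)=\max_{\alpha,\ |y|\le1}\big(w_\alpha(y)-w_{\alpha_0}(0)\big)\ge0 .$$
*Then $\Delta w(0)+c_0\|w\|\le\Gamma\mu(w)$.*

*Proof.* We first show that $\mu(w)=0$ and $\Delta w(0)\ge0$ force $w=0$. Let $g=w_{\alpha_0}-w_{\alpha_0}(0)$. Since $g-w$ is affine, $\Delta g=\Delta w$. The function $g$ has a local maximum at zero. Its gradient there vanishes. Its Hessian is negative semidefinite with nonnegative trace, so it vanishes too. The cubic part, being odd, must then vanish as well. Thus $g$ is homogeneous of degree four.

For each $\alpha$, on the unit ball,
$$g+(z_\alpha-z_{\alpha_0})\cdot\nabla\Delta g=w_\alpha-w_{\alpha_0}(0)\le0 .$$
The second term on the left is a linear form, so it is zero. The vectors $z_\alpha-z_{\alpha_0}$ span $\mathbb R^d$. Hence $\nabla\Delta g=0$, and so $\Delta g=0$. A harmonic polynomial with a local maximum is constant, so $g=0$. Then $\Delta w=0$, and $w=w_{\alpha_0}$ is constant, hence zero.

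The triples $(w,(z_\alpha),\alpha_0)$ with $\|w\|=1$ form a compact set. The open subsets $\{\Gamma\mu(w)>\Delta w(0)\}$ increase with $\Gamma$, and we have just shown that they cover it. One of them is therefore the whole set. Let $c_0$ be the minimum of $\Gamma\mu(w)-\Delta w(0)$ there, and conclude by homogeneity. ∎

**Lemma 11 (Directed scheme).** *There are a set of vertices, called hubs, that meets every ball of radius $\ell/4$, a linear map $S:C^3(M)\to\mathbb R^n$ with $\|Sf-f\|_\infty\le C\ell^3\|f\|_{C^3}$, and a graph Laplacian $L^0$, such that:*

*(a) $\|L^0Sf-\mathcal Lf\|_\infty\le C\ell^3\|f\|_{C^5}$;*

*(b) $\|L^0f-\mathcal Lf\|_\infty\le C\ell\|f\|_{C^3}$;*

*(c) $\sum_jq_{ij}\le C\ell^{-2}$, and $q_{ij}\ge c\ell^{-2}$ for every hub $j\ne i$ with $\operatorname{dist}(x_i,x_j)\le\ell$.*

*The edges in (c) are the only ones, and at most $C$ of them leave each vertex.*

*Proof.* Take a maximal $8(D+1)h$-separated subset of $M$. From each of its points, follow a unit-speed geodesic, and select a vertex within distance $h$ of the positions at the times $0,3h,\dots,3Dh$. The selected vertices are all distinct. They are the hubs, and we color them $0,\dots,D$ in this order. All other vertices get the color $0$. The hubs of each color are $16(D+1)h$-dense, and a ball of radius $\ell$ contains at most $CA^d$ hubs.

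Let $Z_0=0$, and let $Z_1,\dots,Z_D$ be the tangential projections of the coordinate vector fields of $\mathbb R^D$. With $\alpha(i)$ the color of $x_i$, define
$$(Sf)_i=f(x_i)+\ell^3\,(Z_{\alpha(i)}\Delta f)(x_i).$$

Fix $i$, and let $j$ range over the hubs within distance $\ell$ of $x_i$. Use the rescaled normal coordinates $y=\exp_{x_i}^{-1}(x)/\ell$, and write $\tilde w(x)=w(y)$ for $w\in\mathcal P$. The vectors $z_\alpha=Z_\alpha(x_i)$ satisfy the hypotheses of Lemma 10, which we use with $\alpha_0=\alpha(i)$. Consider the linear forms on $\mathcal P$
$$\begin{aligned}\xi(w)&=-\ell^2\mathcal L\tilde w(x_i)=\Delta w(0)+O(\ell\|w\|),\\ \xi_j(w)&=(S\tilde w)_j-(S\tilde w)_i=w_{\alpha(j)}(y_j)-w_{\alpha_0}(0)+O(\ell\|w\|).\end{aligned}$$
The points $y_j$ of each color are $(C/A)$-dense in the unit ball. Hence $\max_j\xi_j(w)\ge\mu(w)-C(1/A+\ell)\|w\|$. For $A$ large and $h_0$ small, Lemma 10 gives
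$$\xi(w)+\tfrac{c_0}2\|w\|\le\Gamma\max_j\xi_j(w).$$

The forms $\xi_j$ are bounded in norm and in number. For a small constant $\omega>0$, we thus have $\xi-\omega\sum_j\xi_j\le\Gamma\max_j\xi_j$ on $\mathcal P$. By the separation theorem, the left side belongs to the convex hull of the $\Gamma\xi_j$. Therefore $\xi=\sum_j\omega_j\xi_j$, with $\omega_j\ge\omega$ and $\sum_j\omega_j\le C$.

Set $q_{ij}=\omega_j/\ell^2$ for $j\neq i$. Then (c) holds, and $(L^0S\tilde w)_i=\mathcal L\tilde w(x_i)$ for all polynomials $w$ of degree at most four, including constants.

For (a), let $\tilde w$ be the Taylor polynomial of $f$ of degree four at $x_i$. Then $Sf-S\tilde w=O(\ell^5\|f\|_{C^5})$ at the vertices involved. For (b), use degree two, for which $f-S\tilde w=O(\ell^3\|f\|_{C^3})$. In both cases $\mathcal L\tilde w(x_i)=\mathcal Lf(x_i)$, and the bound on $\sum_jq_{ij}$ concludes. ∎

A directed Laplacian has no min-max principle. We exclude spurious eigenvalues with a Doeblin-type argument instead.

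**Lemma 12 (Smoothing).** *Let $L$ be a graph Laplacian satisfying (b) and (c), and let $P_t=e^{-tL}$. There are $C_1>0$ and $\beta\in(0,1)$, independent of the point cloud, such that:*

*(i) $\|P_t\phi-H_t\phi\|_\infty\le C_1\ell^{1/2}[\phi]$ at the vertices, for all $t\ge0$;*

*(ii) for every $v\in\mathbb R^n$, there is a continuous $\phi$ with $\|\phi\|_\infty\le\|v\|_\infty$ and $\|P_{t+\ell^2}v-H_t\phi\|_\infty\le(1-\beta/2)\|v\|_\infty$ for all $t\ge0$.*

*Proof.* (i) By (F3), replacing $\phi$ by $\psi=H_{\ell^2}\phi$ costs $C\ell^{1/2}[\phi]$. Both $L$ and $\mathcal L$ vanish on constants. Duhamel's formula, (b) and (F3) then give
$$\|P_t\psi-H_t\psi\|_\infty\le\int_0^t\|(L-\mathcal L)H_s\psi\|_\infty\,ds\le C\ell[\phi]\int_0^\infty(\ell^2+s)^{-5/4}ds\le C\ell^{1/2}[\phi].$$

(ii) Let $\|v\|_\infty=1$, $u=P_{\ell^2}v$ and $R=16C_1^2$. Two vertices within distance $R\ell$ can reach a common hub along at most $2R+2$ of the edges in (c). To see this, follow a geodesic in steps of length at most $\ell/2$ and pick a hub within $\ell/4$ of each step.

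Write $P_{\ell^2}=e^{-C}\exp(CI-\ell^2L)$, where $CI-\ell^2L$ has nonnegative entries. Expanding the exponential shows that the two corresponding rows of $P_{\ell^2}$ both give mass at least some constant $\beta$ to that hub. Hence, for all $i,j$,
$$u_i-u_j\le2(1-\beta)+2\beta\big(\operatorname{dist}(x_i,x_j)/(R\ell)\big)^{1/2}.$$
For distances above $R\ell$, this follows from $\|u\|_\infty\le1$. Let $\phi$ be the truncation to $[-1,1]$ of
$$x\mapsto1-\beta+\min_j\Big(u_j+2\beta\big(\operatorname{dist}(x,x_j)/(R\ell)\big)^{1/2}\Big).$$
Then $|u_i-\phi(x_i)|\le1-\beta$ and $[\phi]\le2\beta(R\ell)^{-1/2}$. By (i), $\|P_tu-H_t\phi\|_\infty\le1-\beta+\beta/2$. ∎

*Proof of Theorem 2.* If $r=2$, take $L^0$ from Lemma 9 and let $S$ be evaluation at the vertices. If $r=3$, take $L^0$ and $S$ from Lemma 11.

*Exact eigenpairs.* By Lemma 8, the vectors $Sf_1,\dots,Sf_K$ have means $O(\ell^r)$ and Gram matrix $I+O(\ell^r)$ in $L^2(\nu)$. Center them, and multiply by the inverse square root of their Gram matrix. This gives $U\in\mathbb R^{n\times K}$ with columns $u_k=f_k+O(\ell^r)$ such that, with adjoints taken in $L^2(\nu)$,
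$$U^*U=I,\qquad U^*\mathbf 1=0,\qquad E:=L^0U-U\Lambda=O(\ell^r).$$
The last bound holds because $L^0\mathbf 1=0$ and $L^0Sf_k=\lambda_kf_k+O(\ell^r)$. Define
$$J=EU^*\quad(r=3),\qquad J=EU^*+UE^*-U(U^*E)U^*\quad(r=2).$$
When $r=2$, the matrix $U^*E$ is symmetric and $E^*\mathbf 1=0$. In both cases $JU=E$, $J\mathbf 1=0$ and $|J_{ij}|\le C_2\ell^r\nu_j$ for some constant $C_2>0$. Put $\theta=2C_2\ell^r$ and
$$L=L^0-J+\theta(I-\mathbf 1\nu^\top).$$
Then $L\mathbf 1=0$, and every off-diagonal entry of $L$ is strictly smaller than that of $L^0$. So $L$ is the Laplacian of a graph with positive weights, whose stationary vector is positive. When $r=2$, this graph is undirected, with $m=\nu$. Moreover,
$$LU=U(\Lambda+\theta I),\qquad \|L-L^0\|_{\infty\to\infty}\le C\ell^r .$$

Let $\lambda_*=(\lambda_K+\lambda_{K+1})/2$. It remains to show that all eigenvalues other than $0$ and these $K$ have real part above $\lambda_*$. For $r=2$, this follows from Lemma 9 and Weyl's inequality.

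*No other low eigenvalue when $r=3$.* The matrix $L$ still satisfies (b) and (c). Fix an integer $N$, assume $\ell^2\le1/(2N)$, and let $\|v_0\|_\infty\le1$. Repeated use of Lemma 12(ii) gives
$$P_{1/N}v_{j-1}=\psi_j+v_j,\qquad\|v_j\|_\infty\le(1-\beta/2)^j,\qquad\|\psi_j\|_\infty\le(1-\beta/2)^{j-1},$$
where $\psi_j=H_{1/N-\ell^2}\phi_j$ with $\|\phi_j\|_\infty\le1$. By (F3), $[\psi_j]\le C_N$.

Let $\Psi=\sum_{j=1}^NH_{1-j/N}\psi_j$, so that $\|\Psi\|_\infty\le2/\beta$. Since $P_{1+t}v_0=\sum_jP_{1+t-j/N}\psi_j+P_tv_N$, Lemma 12(i) gives
$$\|P_{1+t}v_0-H_t\Psi\|_\infty\le(1-\beta/2)^N+C_N\ell^{1/2}.$$
For $t\ge1$, the function $H_t\Psi$ is uniformly within $Ce^{-t\lambda_{K+1}}$ of its projection on $\operatorname{span}(f_0,\dots,f_K)$. That projection is within $C\ell^3$ of the $L$-invariant space $\mathcal U=\operatorname{span}(\mathbf 1,u_1,\dots,u_K)$. The norm of $P_{1+t}$ on the quotient $\mathbb R^n/\mathcal U$ is therefore at most
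$$Ce^{-t\lambda_{K+1}}+(1-\beta/2)^N+C_N\ell^{1/2},$$
with $C$ independent of $t$ and $N$. Choose $t$, then $N$, then $h_0$, so that this is below $e^{-(1+t)\lambda_*}$. The spectral radius obeys the same bound, so every eigenvalue of $L$ on the quotient has real part above $\lambda_*$. ∎

### A.3 Proof of Theorem 3

Let $\hat\Sigma=\hat{\mathcal E}+\hat\Phi$, and let $\Sigma,\Phi$ be the expectations of $\hat\Sigma,\hat\Phi$. The operator $\hat T=\hat\Sigma^{-1}\hat\Phi$ on $\mathcal F$ is self-adjoint for $\hat\Sigma$, with eigenvalues $\hat\mu_k=1/(1+\hat\lambda_k)$. Put $\mu_k=1/(1+\lambda_k)$.

*Stability.* Sobolev embedding gives $f(x)^2+|\nabla f(x)|^2\le(C/\gamma)\Sigma(f,f)$. In a $\Sigma$-orthonormal basis, the empirical parts of $\hat\Sigma$ and $\hat\Phi$ are thus averages of independent positive semidefinite matrices, with norm at most $C/\gamma$ and mean at most $I$. By the matrix Bernstein inequality (Tropp, 2015, Theorem 6.1.1), each deviates from its mean by more than $\delta\le1$ with probability at most $2pe^{-c\delta^2n\gamma}=2pe^{-c\delta^2p}$. This tends to zero. In particular, the norms of $\Sigma$ and $\hat\Sigma$ are within a factor two of each other with probability tending to one.

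The ambient gradient dominates the tangential one. Hence $\Phi\le\mu_{K+1}\Sigma$ on the elements of $\mathcal F$ that are orthogonal to $f_0,\dots,f_K$ in $L^2(\rho)$. The min-max principle gives
$$\hat\mu_{K+1}\le\mu_{K+1}+o_{\mathbb P}(1).\tag{9}$$

*Residuals.* For $0\le k\le K$, extend $f_k$ to a smooth periodic function $\bar f_k$ that is constant along normals near $M$. Let $g_k\in\mathcal F$ be its Fourier truncation. Then $\|g_k\|_{H^s}\le C$ and $\|g_k-\bar f_k\|_{C^1}=O(1/n)$. For $v\in\mathcal F$, the function $\zeta_v=\langle\nabla\bar f_k,\nabla v\rangle-\lambda_kf_kv$ has mean zero under $\rho$ and variance at most $C\Sigma(v,v)$. We have
$$\hat\Sigma(g_k,v)-(1+\lambda_k)\hat\Phi(g_k,v)=\frac1n\sum_i\zeta_v(x_i)+\gamma\langle g_k,v\rangle_{H^s}+O(\|v\|_{\hat\Sigma}/n).$$
Summing variances over a $\Sigma$-orthonormal basis, the first term has expected squared dual norm at most $Cp/n=C\gamma$. The second has dual norm at most $C\sqrt\gamma$. Therefore
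$$\|(\hat T-\mu_k)g_k\|_{\hat\Sigma}=O_{\mathbb P}(\sqrt\gamma).$$
The Gram matrices of the $g_k$ for $\hat\Phi$ and $\hat\Sigma$ are $I$ and $\operatorname{diag}(1+\lambda_k)$, up to $O_{\mathbb P}(\sqrt\gamma)$.

*Conclusion.* By the spectral theorem, each $\mu_k$ with $k\le K$ has at least its multiplicity of eigenvalues of $\hat T$ within distance $O_{\mathbb P}(\sqrt\gamma)$. By (9), these are exactly $\hat\mu_0,\dots,\hat\mu_K$, and each cluster is separated from the rest of the spectrum by a constant gap. So each $g_k$ is within $O_{\mathbb P}(\sqrt\gamma)$ of the eigenspace of its cluster. After an orthogonal change of basis in each eigenspace of $\mathcal L$, we get $\|\hat f_k-g_k\|_\Sigma=O_{\mathbb P}(\sqrt\gamma)$.

It follows that $e=\hat f_k-\bar f_k$ has norm $O_{\mathbb P}(\sqrt\gamma)$ in $L^2(\rho)$ and $O_{\mathbb P}(1)$ in $H^s$, hence in $C^j$ for $j=\lceil D/\eta\rceil$. The Gagliardo–Nirenberg inequality on $M$ reads
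$$\|e\|_\infty\le C\|e\|_{L^2(\rho)}^{1-\vartheta}\|e\|_{C^j}^{\vartheta},\qquad\vartheta=\frac d{2j+d}\le\eta .$$
Since $\gamma\asymp n^{\eta-1}$ and $(1-\eta)^2/2\ge1/2-\eta$, the theorem follows. ∎

### A.4 Proof of Proposition 5

A spherical cap of Euclidean radius $\delta\le1$ has measure at most $\delta^d$. Take $\delta=n^{-2/d}/2$. With probability at least $1-2^{-d}$, all pairs of samples are at distance at least $\delta$. On this event, $z_{ij}=\langle x_i,x_j\rangle$ satisfies $1-z_{ij}\ge2a$ for $i\ne j$, where $a=n^{-4/d}/16$.

By the addition formula, the average of $Y(x)Y(y)$ over the basis of degree one is $z=\langle x,y\rangle$. For degree two it is $((d+1)z^2-1)/d$. Hence
$$e_1=\sum_{i,j}w_{ij}(1-z_{ij}),\qquad e_2=\frac{d+1}d\sum_{i,j}w_{ij}(1-z_{ij})(1+z_{ij})\le\frac{2(d+1)}d(1-a)e_1 .$$
This is the first claim.

For the second, apply it to $w_{ij}=m_i(P_t)_{ij}$, with $P_t=e^{-tL}$ and $2(d+1)t=a$. By stationarity, the energy of $Y$ is $\langle Y,(I-P_t)Y\rangle_m$. The eigenvalues of $L$ have nonnegative real part, so
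$$\|P_tY-e^{-t\lambda}Y\|_m\le2\varepsilon+t\lambda\varepsilon\|Y\|_m .$$
The average of $\|Y\|_m^2$ over each basis is one, and $t\lambda\le1$. Thus $e_1\le td+3\varepsilon$ and $e_2\ge a-a^2/2-3\varepsilon$. Since $2(d+1)/d\le4$, the first claim gives
$$a-a^2/2-3\varepsilon\le a-a^2+12\varepsilon .$$
Therefore $\varepsilon\ge a^2/30=n^{-8/d}/7680$. ∎
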